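# A Speed Limit for Jamming-Resistant Medium Access in Mobile Multi-Hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the nodes of a dense multi-hop wireless network may move before jamming-resistant medium access becomes impossible. An adaptive adversary may jam each node separately in a $(1-\epsilon)$-fraction of the rounds, and it also steers the nodes. The nodes know $\epsilon$ but not their positions. In unit disk graphs in which every node always has at least $6/\epsilon$ nodes in range, a competitive throughput independent of $\epsilon$ can be guaranteed up to a speed of $\Theta(\epsilon/\log(1/\epsilon))$ transmission ranges per round as $\epsilon\to0$, and not beyond. A protocol called Nomad, with one variable per node, sustains this speed. The impossibility result holds for all protocols. We also show that at every positive speed, a density of $\Omega(1/\epsilon)$ is necessary. In the SINR model with path-loss exponent $\alpha>2$ and noise margin $\epsilon$, under the same density condition and a smaller speed bound, Nomad is $\Omega(\epsilon^{2/\alpha})$-competitive. This ratio is optimal for static networks with a uniform jammer and no isolated node, where Nomad also attains it and the previous guarantee was exponentially small.

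## 1 Introduction

A node that senses a busy channel faces a dilemma. If the cause is congestion, it should back off. If the cause is a jammer, backing off wastes the few rounds that the jammer leaves free. Awerbuch, Richa and Scheideler [1] designed a medium access control (MAC) protocol that resolves this dilemma in single-hop networks. Richa, Scheideler, Schmid and Zhang [11] did so for multi-hop networks with their protocol Jade, which tolerates a different jamming pattern at every node.

Both results assume that the nodes stand still, so sending probabilities that were once right remain right. Mobile nodes have no such assurance. A node may enter a jammed period with a few neighbors and leave it with thousands, without having heard any difference. This leads to the question studied here: *At what speed can the nodes move, under the control of the jammer, if a constant fraction of the non-jammed rounds is still to be used successfully?*

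One might expect the answer to depend on the number of nodes or on the length of the jamming bursts. It depends on neither. One might then expect that the nodes can travel a constant distance per non-jammed round. This is false as well, by exactly a logarithmic factor.

### 1.1 Model

We add motion to the model of [11]. There is a set $V$ of $n\ge2$ nodes in the plane, each of which always has a message to send. Time is divided into synchronous rounds. Two nodes are *neighbors* in a round if their distance is at most 1, and $D(v)$ consists of $v$ and its neighbors.

At the beginning of a round, the adversary inspects the whole history, including the states of the nodes. It moves every node by a distance of at most $\sigma$, called its *speed*, and chooses which nodes to jam. Then each node decides, with private coins, whether to transmit or to listen. A transmitting node gets no feedback. Nodes cannot observe their position or motion.

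**Unit disk model.** A jammed listener senses a *busy* channel. A non-jammed listener senses an *idle* channel if no neighbor transmits, *receives* a message if exactly one does, and senses a busy channel otherwise. Nodes may share a position.

**SINR model** [10]. Fix constants $\alpha>2$ and $\beta>1$, a threshold $\vartheta>0$, and a *margin* $0<\xi\le1/4$. Positions are distinct. A transmitter produces a signal of strength $\beta\vartheta r^{-\alpha}$ at distance $r$, and the adversary chooses a noise level for each node. A listener receives a message whose signal is at least $\beta$ times the sum of the noise and all other signals. If there is no such message, it senses an idle channel when noise and signals add up to less than $\vartheta$, and a busy channel otherwise. A node counts as *jammed* if its noise exceeds $(1-\xi)\vartheta$.

A round is *free* at $v$ if $v$ is not jammed. For $0<\epsilon<1$, the adversary is *$(T,1-\epsilon)$-bounded* if, in every interval of at least $T$ rounds, at least an $\epsilon$-fraction of the rounds is free at each node. It is *1-uniform* if in each round it jams all nodes or none.

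For an interval $I$, let $f_v(I)$ be the number of free rounds at $v$, and let $s_v(I)$ be the number of rounds in which $v$ receives a message. Write $f(I)$ and $s(I)$ for their sums over $V$. A protocol is *$c$-competitive in $I$* if $s(I)\ge c\,f(I)$. *With high probability* (w.h.p.) means with probability at least $1-n^{-C}$ for any desired constant $C$.

### 1.2 Related Work

Jade [11] is constant competitive in static unit disk graphs if the jammer is 1-uniform and the graph is connected, or if $|D(v)|\ge2/\epsilon$ for all $v$. It needs a parameter $\gamma=O(1/(\log T+\log\log n))$, and its guarantee applies after $\Omega(T\log n/\epsilon+\log^4n/(\gamma\epsilon)^2)$ rounds. Its authors show that Jade fails at density $o(1/\epsilon)$ and ask whether another protocol can succeed there.

Ogierman et al. [10] carry Jade over to static SINR networks. They take $\xi=\epsilon$ and analyze adversaries whose average noise at each node, over any $T$ consecutive rounds, is at most $(1-2\epsilon)\vartheta$. By Markov's inequality, these adversaries are $(T,1-\epsilon/2)$-bounded. Their protocol Sade is $2^{-O((1/\epsilon)^{2/(\alpha-2)})}$-competitive under similar uniformity or density conditions. They conjecture that a polynomial dependence on $\epsilon$ is possible, and they name mobility as future work. Dams et al. [4] treat jamming for a given set of links. See [2] for a survey.

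Dynamic networks have mainly been studied without a jammer [5,6,7,13]. The closest work is that of Halldórsson et al. [7], who balance contention when each node gains, apart from churn, $O(1)$ new neighbors per round on average. A speed bound implies no such restriction, since $n-2$ nodes can cross the boundary of a disk in a single round.

We use several known ideas. Comparing idle rounds with receptions comes from [1]. Open rounds, and crediting a success to both sender and receiver, come from [11]. Klonowski and Pająk [9] resist single-hop jamming by reacting much less to a busy round than to an idle one. Chang et al. [3] analyze single-hop multiplicative updates with a potential function. Choosing a dense or a sparse topology according to the current contention, as in our two simpler lower bounds, is familiar from dual graphs [6]. Our main lower bound uses hidden terminals [12] and the second-moment method for mixtures from statistics (see [8]).

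### 1.3 Our Contributions

We present the protocol Nomad and prove the following guarantee.

**Theorem 1.** *There are absolute constants $c,c',C>0$ such that the following holds in the unit disk model. Let the adversary be $(T,1-\epsilon)$-bounded with speed $\sigma\le c'\epsilon/\log(2/\epsilon)$, and suppose that*

*(a) it is 1-uniform and no node is ever isolated, or*

*(b) $|D(v)|\ge6/\epsilon$ for all nodes $v$ in all rounds.*

*Then Nomad, given only $\epsilon$, is $c$-competitive with probability at least $1-1/n$ in any fixed interval that starts in round 1 and has length at least $C(T+\epsilon^{-2}\log^2(2/\epsilon)\log n)$. Increasing $C$ makes this hold w.h.p. If the nodes also know a bound $N\ge n$, the interval may start in any round, with $\log N$ in place of $\log n$.*

Even in static networks this shortens the start-up time of Jade. Knowledge of $\epsilon$ replaces Jade's estimates of $T$ and, for initial intervals, of $n$.

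The next theorem shows that both the speed and the density in Theorem 1(b) are optimal up to constant factors. It applies to all protocols, including those that use identifiers and arbitrary messages and know $n,T,\epsilon$ and $\sigma$.

**Theorem 2.** *For every $0<c<1$ there are $A,\epsilon_0>0$ such that the following holds in the unit disk model for all $\epsilon<\epsilon_0$ and all integers $d\ge2$. Suppose that*

*(a) $\sigma\ge A\epsilon/\ln(1/\epsilon)$, or*

*(b) $\sigma>0$ and $d\le1/(6\epsilon)$.*

*Then there are $n$ and $T$ such that, against every protocol, some $(T,1-\epsilon)$-bounded adversary of speed $\sigma$ maintains $|D(v)|\ge d$ for all $v$ and almost surely forces*
$$\limsup_{t\to\infty}\ s([1,t])/f([1,t])\le c .$$

*(c) If $\sigma\ge A\epsilon$, the same conclusion holds with a 1-uniform adversary.*

By part (b), the density question of [11] has a negative answer as soon as the nodes move, however slowly. We make no claim about that question for static networks.

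**Theorem 3.** *In the SINR model, let the adversary be $(T,1-\epsilon)$-bounded and satisfy (a) or (b) of Theorem 1, with speed $\sigma\le c'\epsilon\,\xi^{2/\alpha}/\log\frac1{\epsilon\xi}$. Then Nomad, given $\epsilon,\xi,\alpha,\beta$, is w.h.p. $\Omega(\xi^{2/\alpha})$-competitive in any fixed interval that starts in round 1 and has length $\Omega(T+\epsilon^{-2}\xi^{-2/\alpha}\log^2\frac1{\epsilon\xi}\,\log n)$. A known bound $N\ge n$ again allows any starting round, with $\log N$ in place of $\log n$. Conversely, there are static instances satisfying (a) on which no protocol is better than $O(\xi^{2/\alpha})$-competitive. The constant $c'>0$ and the hidden constants depend on $\alpha$ and $\beta$.*

For $\xi=\Theta(\epsilon)$ and $\sigma=0$, this gives the polynomial dependence conjectured in [10], with a larger constant in the density condition.

## 2 Description of Nomad

We first explain the design and then state the protocol.

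### 2.1 Intuition

Both models have the following property.

**(P)** *If $v$ senses an idle channel when the set of transmitters is $X$, then $X$ contains no neighbor of $v$. If a single neighbor of $v$ is added to $X$, then $v$ receives its message.*

Hence, where the sending probabilities have a large sum, receptions are more likely than idle rounds, whatever the jammer does. If idle rounds raise the probabilities and receptions lower them, feedback does not push a large sum further up.

Motion can push it up unnoticed. However, a suitably smoothed measure of contention grows by a factor of only $1+O(\sigma)$ per round through motion. We therefore let every probability *leak* by a factor $e^{-\delta}$ in every round, where $\delta$ exceeds a large multiple of $\sigma$.

It remains to choose the step size. The adversary can place all free rounds of a node in the worst $\epsilon$-fraction of the time. Random excursions to high contention must therefore occupy much less than an $\epsilon$-fraction, which calls for steps of size about $1/\log(1/\epsilon)$. Such steps, taken in an $\epsilon$-fraction of the rounds, can compensate for a leak of about $\epsilon/\log(1/\epsilon)$.

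### 2.2 Protocol Description

In the unit disk model let $\rho=2$. In the SINR model let
$$\rho=(C_\alpha\beta/\xi)^{1/\alpha}\ge2,\qquad C_\alpha=4^\alpha/(2^{(\alpha-2)/2}-1).$$
Set
$$\mu=\frac1{1200\rho^2},\qquad \delta=\frac{c_0\,\mu\epsilon}{\ln(1/(\mu\epsilon))},\qquad k=\lceil2\log_2(1/\delta)\rceil .$$
The constant $c_0>0$ is chosen so small that
$$k\delta\le\mu\epsilon/1000 \tag{1}$$
and, in the SINR model, $k\ge2/(\alpha-2)$. Note that $k\ge4$. If a bound $N\ge n$ is known, let $p_{\min}=\mu\delta/(2N)$. Otherwise let $p_{\min}=0$, and read $N$ as $n$ in the analysis.

> Each node $v$ starts with $p_v:=\mu$. In each round it transmits with probability $p_v$ and listens otherwise. It then performs two steps.
>
> 1. *Feedback.* If $v$ sensed an idle channel, it multiplies $p_v$ by $1+\mu/k$. If it received a message, it multiplies $p_v$ by $1-1/k$.
> 2. *Leak.* It sets $p_v:=\min\{\mu,\max\{p_{\min},e^{-\delta}p_v\}\}$.

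Messages carry no control information.

## 3 Analysis

Sections 3.1 and 3.2 prove the guarantees for Nomad. There we assume $\sigma\le\delta/2600$, which follows from the speed bounds of Theorems 1 and 3 for small enough $c'$. We write $\mathcal F_t$ for the history up to and including the adversary's choices in round $t$. Section 3.3 proves the impossibility results.

### 3.1 Proof of Theorem 1 and of the Guarantee in Theorem 3

We first prove a statement about a single node, which places no restriction on the jamming. A round is *open* for $v$ if it is free at $v$ and at some neighbor of $v$. Let $o_v(I)$ count the open rounds in $I$. Let $a_v(I)$ count the rounds in which some node receives a message from $v$.

**Theorem 4.** *Fix a node $v$ and an interval $I$, which must start in round 1 if $p_{\min}=0$. Against any adversary of speed at most $\delta/2600$, w.h.p.,*
$$5s_v(I)+a_v(I)\ \ge\ \frac{\mu}{16}\,o_v(I)-3k\delta|I|-O\Big(\frac{k\mu}{\delta}\log N\Big).$$

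*Proof.* Call a round *calm* if, for every integer $i\ge0$, the probabilities of the nodes within distance $2^i\rho$ of $v$ sum to at most $\frac12\,2^{i(2+1/k)}$. The following lemma is proved in Section 3.2.

**Lemma 1.** *For $0<\eta<1$, with probability at least $1-\eta$, at most $24\delta|I|+\frac8\delta\big(k\ln n+\ln\frac1\eta\big)$ rounds of $I$ are not calm.*

Call a round *low* if $p_v\le\mu/2$ at its beginning and $v$ senses an idle channel. Define $X_t=1$ if in round $t$ node $v$ receives a message or its own message is received. Define $X_t=\mu$ if round $t$ is low, and $X_t=0$ otherwise.

**Lemma 2.** *If round $t$ is calm and open for $v$, then $\mathbb E[X_t\mid\mathcal F_t]\ge\mu/8$.*

*Proof.* Let $y=v$ if $p_v\le\mu/2$. Otherwise let $y$ be a non-jammed neighbor of $v$. By calmness and a union bound, with probability at least $1/2$ no node other than $v$ transmits within distance $\rho$ of $v$.

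In the SINR model we must also control the remaining nodes. A node whose distance from $v$ lies in $(2^{i-1}\rho,2^i\rho]$, with $i\ge1$, has distance at least $2^{i-2}\rho$ from $y$. The expected total signal of all these nodes at $y$ is therefore at most
$$\beta\vartheta\sum_{i\ge1}\tfrac12\,2^{i(2+1/k)}(2^{i-2}\rho)^{-\alpha}\le\tfrac12\beta\vartheta\,C_\alpha\rho^{-\alpha}=\tfrac12\xi\vartheta .$$
So this signal is below $\xi\vartheta$ with probability at least $1/2$.

These events are independent of each other and of the action of $v$. In either model the required events thus hold with probability at least $1/4$. Suppose they do. If $y=v$, then $v$ listens with probability at least $1/2$, and it then senses an idle channel or receives, so $X_t\ge\mu$. If $y\ne v$, then $v$ transmits with probability more than $\mu/2$, and $y$ then receives its message, so $X_t=1$. ∎

Let $x_t=\mathbb E[X_t\mid\mathcal F_t]$. Since $e^{-X}\le1-X/2$ on $[0,1]$, the exponentials of the partial sums of $x_t/2-X_t$ form a supermartingale. By Markov's inequality, with probability at least $1-\eta$,
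$$\sum_{t\in I}X_t\ge\frac12\sum_{t\in I}x_t-\ln\frac1\eta. \tag{2}$$

Next we bound the number $\ell$ of low rounds in $I$. In a low round the cap $\mu$ is not reached, so $\ln p_v$ grows by at least $\mu/(2k)-\delta$. In a round with a reception it drops by at most $2/k+\delta$. In any other round it drops by at most $\delta$. Let $p$ be the value of $p_v$ at the start of $I$. As $p_v\le\mu$ at the end of $I$,
$$\mu\ell\le4s_v(I)+2k\delta|I|+2k\ln(\mu/p).$$
Consequently,
$$\sum_{t\in I}X_t\le5s_v(I)+a_v(I)+2k\delta|I|+2k\ln(\mu/p). \tag{3}$$
Either $p=\mu$, or $\ln(\mu/p)\le\ln(2N/\delta)\le\ln(2N)+\mu/\delta$ by (1). The theorem follows from (2), (3) and the two lemmas, with $\eta$ an inverse polynomial in $n$. ∎

We now sum over the nodes. Let $|I|\ge T$, so that $f(I)\ge\epsilon n|I|$.

**Case (a).** Every free round is open, so $\sum_vo_v(I)=f(I)$.

**Case (b).** Fix a round, and consider the nodes for which it is free but not open. Their pairwise distances exceed 1, so any node lies in at most five of their disks. Each of these disks contains at least $6/\epsilon$ nodes, so there are at most $5\epsilon n/6$ of them. Hence
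$$\sum_vo_v(I)\ge f(I)-\tfrac56\epsilon n|I|\ge f(I)/6.$$

Every reception has one sender, so $\sum_va_v(I)\le s(I)$. In both cases Theorem 4 and (1) give, w.h.p.,
$$6s(I)\ge\Big(\frac1{96}-\frac3{1000}\Big)\mu f(I)-O\Big(\frac{nk\mu}\delta\log N\Big).$$
If $|I|$ is at least a sufficiently large multiple of $k\log N/(\epsilon\delta)$, the last term is at most $\mu f(I)/1000$. Then $s(I)\ge\mu f(I)/1000$. We have $\mu=1/4800$ in the unit disk model and $\mu=\Theta(\xi^{2/\alpha})$ in the SINR model. This proves Theorem 1 and the guarantee in Theorem 3. ∎

### 3.2 Proof of Lemma 1

We use coordinates that move with $v$. Let $y_u(t)$ be the position of $u$ relative to $v$ in round $t$. Define
$$h(y)=\max\{0,1-2|y|\},\qquad \varphi(z)=\frac1{\pi(1+|z|)^3}.$$
The function $h$ is 2-Lipschitz and has integral $\pi/12$, and $\varphi$ is a probability density on $\mathbb R^2$. Write $\|g\|=(\int|g|^k\varphi)^{1/k}$. With the probabilities $p_u$ used in round $t$, define the *load* at $z$ and the *potential* by
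$$m_t(z)=\frac1\mu\sum_up_u\,h(y_u(t)-z),\qquad\Psi_t=\|m_t\|^k .$$
Let $m_t'$ and $m_t''$ be the loads after the feedback step and after the leak step of round $t$, with positions unchanged. We treat feedback and motion separately.

**Lemma 3.** *For every $z$, we have $\mathbb E[m_t'(z)^k\mid\mathcal F_t]\le m_t(z)^k+3\cdot5^k$.*

*Proof.* Write $m=m_t(z)$ and $m'=m'_t(z)$. If $m<5$, then $m'^k\le(1+1/k)^k5^k\le3\cdot5^k$. So assume $m\ge5$.

Let $\Gamma$ be the set of nodes with $h(y_u(t)-z)>0$. They are pairwise neighbors, and $\sum_{u\in\Gamma}p_u\ge\mu m$. Condition on the actions of all nodes outside $\Gamma$. Let $U\subseteq\Gamma$ consist of the nodes that sense an idle channel if all of $\Gamma$ listens. Put $b_u=p_uh(y_u(t)-z)/\mu$ for $u\in U$ and $b_u=0$ otherwise, and let $b=\sum_ub_u\le m$. Let $q_0$ be the probability that all of $\Gamma$ listens.

We apply (P) and the bounds $e^x\le1+2x$ and $e^{-x}\le1-x/2$ for $x\in[0,1]$.

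- If no node of $\Gamma$ transmits, then $m'\le m+\mu b/k$. Hence $m'^k\le m^k+2\mu b\,m^{k-1}$.
- With probability at least $q_0p_u$, node $u$ is the only transmitter in $\Gamma$. Then all of $U\setminus\{u\}$ receives, and no node of $\Gamma$ senses an idle channel. Hence $m'\le m-(b-b_u)/k$ and $m'^k\le m^k-\frac12(b-b_u)m^{k-1}$.
- If at least two nodes of $\Gamma$ transmit, then $m'\le m$.

Since $p_u\le\mu$, we have $\sum_{u\in\Gamma}p_u(b-b_u)\ge\mu b(m-1)$. The conditional expectation of $m'^k-m^k$ is thus at most
$$q_0\,\mu b\,m^{k-1}\Big(2-\frac{m-1}2\Big)\le0.\qquad∎$$

**Lemma 4.** *However the adversary moves the nodes, $\|m_{t+1}\|\le e^{\delta/2}\|m_t''\|$.*

*Proof.* Each relative position changes by at most $2\sigma\le1/2$. Therefore
$$h(y_u(t+1)-z)\le h(y_u(t)-z)+4\sigma\cdot\mathbf 1[\,|y_u(t)-z|\le1\,].$$
Take a maximal $\frac14$-separated set $\{z_i\}$ in the unit disk. Comparing areas shows that it has at most 81 points, and maximality gives $\mathbf 1[|y|\le1]\le2\sum_ih(y-z_i)$. It follows that
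$$m_{t+1}(z)\le m_t''(z)+8\sigma\sum_im_t''(z+z_i).$$
Since $\varphi(z-z_i)\le8\varphi(z)$, a shift by $z_i$ increases the norm by a factor of at most $8^{1/k}\le2$. By the triangle inequality, $\|m_{t+1}\|\le(1+1296\sigma)\|m_t''\|$. Finally, $1296\sigma\le\delta/2$. ∎

The leak step gives $m_t''\le e^{-\delta}m_t'+np_{\min}/\mu\le e^{-\delta}m_t'+\delta/2$. Let $\theta=e^{-\delta/2}\le1-\delta/4$. By Lemma 4,
$$\|m_{t+1}\|\le\theta\|m_t'\|+\delta\le\theta\|m_t'\|+(1-\theta)\cdot5 .$$
Convexity yields $\Psi_{t+1}\le\theta\|m'_t\|^k+(1-\theta)5^k$. Integrating Lemma 3 against $\varphi$, we obtain
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le(1-\delta/4)\Psi_t+3\cdot5^k. \tag{4}$$

Call round $t$ *crowded* if $\Psi_t>10^k$, and let $Y_t=1+\Psi_t/10^k$. In a crowded round $Y_t-1\ge Y_t/2$. As $2^{-k}\le\delta^2$, inequality (4) gives
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t-\frac\delta4(Y_t-1)+3\delta^2\le Y_t\exp\Big(3\delta^2-\frac\delta8\mathbf 1[t\text{ crowded}]\Big).$$
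We always have $0\le m_t\le n$, so $1\le Y_t\le n^k$. Iterating over $I$ shows that the number $B$ of crowded rounds in $I$ satisfies
$$\mathbb E\exp(\delta B/8-3\delta^2|I|)\le n^k.$$
By Markov's inequality, $B$ obeys the bound of Lemma 1 with probability at least $1-\eta$.

It remains to show that a round that is not crowded is calm. For $r\ge2$, let $p(r)$ be the sum of the probabilities within distance $r$ of $v$. On the disk of radius $r+\frac12$ around the origin, the average of $m_t^k$ is at most
$$10^k(r+\tfrac32)^3/(r+\tfrac12)^2\le10^k\cdot4r.$$
By Jensen's inequality, the average of $m_t$ there is at most $10(4r)^{1/k}$. The integral of $m_t$ over this disk is at least $\frac\pi{12}p(r)/\mu$. Hence
$$p(r)\le120\mu\,(r+\tfrac12)^2(4r)^{1/k}\le300\mu\,r^{2+1/k}.$$
Now $2^k\ge1/\mu\ge\rho$, so $\rho^{1/k}\le2$. Substituting $r=2^i\rho$ gives $p(2^i\rho)\le\frac12\,2^{i(2+1/k)}$. ∎

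### 3.3 Limitations of All Protocols

We now prove Theorem 2. Fix $c$, and put
$$K=\lceil160/c^3\rceil,\qquad\lambda=c/8,\qquad A=400K^3\ln(1/\lambda).$$
The adversary divides the nodes into *teams* of $d$ nodes. The members of a team always share a position, so $|D(v)|\ge d$. A team *transmits* if at least one member does, and it is *silent* otherwise.

The adversary works in *epochs* of fixed length, each containing a free round. It suffices to achieve, from arbitrary node states at the start of an epoch $I$,
$$\mathbb E[s(I)-c\,f(I)]\le0. \tag{5}$$
The almost sure statement then follows from Azuma's inequality and the Borel–Cantelli lemma. All probabilities below are conditioned on these initial states. We use two simple facts.

**(F1)** If time is cut into blocks of $\Lambda$ rounds and each node has at least $2\epsilon\Lambda$ free rounds per block, then the adversary is $(4\Lambda,1-\epsilon)$-bounded. Indeed, complete blocks cover at least half of any interval of length at least $4\Lambda$.

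**(F2)** If the probabilities of independent events sum to $x\ge16/c$, then at most one of them occurs with probability at most $x/(x-1)^2\le c/4$. This is Chebyshev's inequality.

#### Proof of Theorem 2(a)

The idea is that a team which has been jammed for a while must check whether it is still alone before it resumes sending. Above the speed limit it has only a small multiple of $\ln(1/\epsilon)$ free rounds for this check. The check therefore fails with probability far above $\epsilon$. The adversary grants most nodes their free rounds only when they are next to teams whose checks have failed.

We may assume $\sigma=A\epsilon/\ln(1/\epsilon)\le1$. Throughout, $\epsilon$ is sufficiently small, and $o(1)$ refers to $\epsilon\to0$ with $c$ fixed, uniformly over $d$, the protocol and the initial states. Set
$$w=\Big\lfloor\frac1{12\epsilon}\Big\rfloor,\quad j=\Big\lceil\frac{3K}{\sigma w}\Big\rceil,\quad R=w^4,\quad Q=jR,\quad L=2jwR .$$
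There are $G=Kw^6$ teams, so $n=Gd$. Since $j\le1+39K\ln(1/\epsilon)/A$, we have
$$j=O(\ln(1/\epsilon))\qquad\text{and}\qquad\lambda^{-K^2j}\le\epsilon^{-1/10}. \tag{6}$$

An epoch consists of a *set-up* of $L$ rounds, then $R$ *periods*, and then a *closing phase* of $L$ rounds. A period consists of a *pause* of $jw$ rounds followed by $j$ *slots* of $w$ rounds each. Nodes are jammed unless stated otherwise. Every node will get exactly $Q$ free rounds among the $6wQ$ rounds of the epoch. Thus (F1) applies, and $f(I)=nQ$. All positions lie in the square $[0,2KR]^2$. Its diameter is less than $\sigma L$, so any arrangement can be reached during the set-up.

Let $q_i(t)$ be the probability that team $i$ transmits in round $t$, given its states at the beginning of that round. The adversary knows this number. The team is *loud* in round $t$ if $q_i(t)>1-\lambda$.

**The reference strategy.** Place the teams on a grid of spacing 2. In every slot, give each team one free round, chosen uniformly and independently. The teams then evolve independently.

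**The two attacks.** Select $R$ disjoint ordered *batches* of $K$ teams. Place their teams, batch by batch, at $(2,0),(4,0),\dots,(2KR,0)$. These teams get free rounds as in the reference strategy. All other teams share one position and form the *crowd*.

By the end of the pause of period $b$, the crowd is brought to height $\sigma$ above the midpoint of the original positions of the first two teams of batch $b$. In the *merging attack*, all teams of batch $b$ also move to the position of its first team during this pause. In the *hidden terminal attack* they stay where they are. These moves are possible because $\sigma jw\ge3K$.

A slot round of period $b$ is *hot* if it is free for no team of batch $b$ and

- in the hidden terminal attack, the first two teams of batch $b$ are loud;
- in the merging attack, the values $q_i(t)$ of batch $b$ sum to at least $16/c$.

In the first $Q$ hot rounds, the crowd is lowered onto the axis and is not jammed. In all other slot rounds it is at height $\sigma$, out of range of every batch. If there are fewer than $Q$ hot rounds, the crowd gets its missing free rounds in the closing phase.

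A team of a batch is jammed whenever the crowd is in its range. Hence the batches evolve independently of each other and of the crowd.

**Lemma 5.** *Choose a period $b$, the ordered batch used in it, and a slot round $t$ of that period uniformly at random. If in one of the attacks $t$ is hot with probability at least $2/w$, then that attack achieves (5) for some choice of batches.*

*Proof.* Let $H_b\in[0,jw]$ be the number of hot rounds in period $b$. If the batches are formed from a random permutation of the teams, then $\mathbb E\sum_bH_b\ge2Q$. Fix a permutation for which this holds. The $H_b$ are now independent, so Hoeffding's inequality gives
$$\Pr\Big[\sum_bH_b<Q\Big]\le e^{-2Q^2/(Rj^2w^2)}=e^{-2w^2}.$$
In a hot round, a member of the crowd receives with conditional probability at most $c/4$. This follows from $2\lambda=c/4$ in the hidden terminal attack and from (F2) in the merging attack. The batches contain a fraction $KR/G=w^{-2}$ of the nodes. Altogether,
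$$\mathbb E\,s(I)\le nQ\,(c/4+e^{-2w^2}+w^{-2})\le c\,nQ.\qquad∎$$

**Lemma 6.** *If the reference strategy does not achieve (5), then under that strategy $\mathbb E\,q_i(t)\ge c^2/4$ for a uniformly random team $i$ and slot round $t$.*

*Proof.* Choose a team and a slot at random. For $1\le x\le w$, let $g(x)$ be the expected value of $q_i$ in the $x$-th round of the slot, given that the team's free round has position at least $x$. Conditioning on any particular such position gives the same value, because the team has so far been jammed throughout the slot.

A reception requires the team to transmit in its free round. Hence $c\,nQ<\mathbb E\,s(I)\le nQ\cdot\frac1w\sum_xg(x)$. Moreover, $g\le1$, and fewer than $cw/2$ positions satisfy $(w-x+1)/w<c/2$. Therefore
$$\mathbb E\,q_i(t)\ge\frac1w\sum_xg(x)\,\frac{w-x+1}w\ge\frac c2\Big(c-\frac c2\Big).\qquad∎$$

We may now assume the conclusion of Lemma 6. Let $\tau$ be the probability, under the reference strategy, that a random team is loud in a random slot round.

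**Case 1: $\tau\ge\epsilon^{1/3}$.** We use the hidden terminal attack, in which the teams of the batches behave as in the reference strategy. Let $\tau_t$ be the probability that a random team is loud in round $t$. By independence, two distinct random teams are both loud in round $t$ with probability at least $\tau_t^2-1/G$. By Jensen's inequality, a random slot round is hot with probability at least $\epsilon^{2/3}-1/G-K/w\ge2/w$. Lemma 5 applies.

**Case 2: $\tau<\epsilon^{1/3}$.** We use the merging attack. Choose $b$ and its batch at random. Let $P$ be the distribution obtained by running these $K$ teams *in isolation*, as in the reference strategy, until the end of period $b$.

For a team $i$ of the batch, let $J_i$ be the set of rounds of period $b$ that are free for some other team of the batch. Then $|J_i|\le Kj$. Call an outcome *clean* if every team $i$ is silent throughout $J_i$. Suppose the merging attack is run with the same coins and free rounds as a clean outcome. By induction over the rounds, every node of the batch makes the same observations in both executions. By Lemma 5, it thus suffices to show that, for a random slot round $t$ of period $b$,
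$$P(\text{the outcome is clean and }t\text{ is hot})\ge2/w. \tag{7}$$

We change the measure so as to favor clean outcomes. Define
$$Z_i(t)=\begin{cases}1&\text{if $i$ is loud in round $t$,}\\ \mathbf 1[i\text{ is silent in round }t]/(1-q_i(t))&\text{otherwise.}\end{cases}$$
Then $0\le Z_i(t)\le1/\lambda$. Given all free rounds, the teams are independent, and $Z_i(t)$ has conditional mean 1 given the past. Hence
$$W=\prod_i\prod_{t\in J_i}Z_i(t)$$
is the density, with respect to $P$, of a probability distribution $P^*$. The period, the batch and the free rounds have the same distribution under $P^*$ as under $P$. By (6),
$$W\le\lambda^{-K^2j}\le\epsilon^{-1/10}. \tag{8}$$

**Lemma 7.** *Under $P^*$, the outcome is clean with probability $1-o(1)$.*

*Proof.* If $W>0$ and the outcome is not clean, then some team $i$ is loud in a round of $J_i$. Under $P$, the free rounds of the other teams are uniform in their slots and independent of the execution of $i$. A union bound over ordered pairs of teams and over slots bounds the $P$-probability of this event by $K^2j\tau$. By (8), its $P^*$-probability is at most $K^2j\,\epsilon^{1/3-1/10}=o(1)$. ∎

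Although $P^*$ may be far from $P$, each single team behaves almost identically under both.

**Lemma 8.** *Fix $b$, the batch, and a team $i$ in it. The distributions of the execution of $i$ under $P$ and $P^*$ have total variation distance $o(1)$.*

*Proof.* Regard the free rounds of $i$ as part of its execution. Given this execution and all free rounds, the factors of $W$ that belong to other teams have a product of mean 1. So the density of the execution of $i$ under $P^*$ is
$$W_i=\mathbb E_J\prod_{t\in J}Z_i(t),$$
where $J$ is an independent set distributed as $J_i$. For fixed sets $J$ and $J'$,
$$\mathbb E_P\Big[\prod_{t\in J}Z_i(t)\prod_{t\in J'}Z_i(t)\Big]\le\lambda^{-|J\cap J'|}\,\mathbb E_P\prod_{t\in J\cup J'}Z_i(t)=\lambda^{-|J\cap J'|}.$$
Now let $J$ and $J'$ be independent copies. Within one slot they intersect with probability at most $K^2/w$, and in at most $K$ rounds. Different slots are independent. By (6),
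$$\mathbb E_PW_i^2\le(1+\lambda^{-K}K^2/w)^j=1+o(1).$$
As $\mathbb E_PW_i=1$, the Cauchy–Schwarz inequality gives $\mathbb E_P|W_i-1|=o(1)$. ∎

Let $\bar q=\frac1K\sum_iq_i(t)$ for the random slot round $t$. By Lemmas 6 and 8, its mean under $P^*$ is at least $c^2/4-o(1)\ge c^2/5$. Since $\bar q\le1$, we get $P^*(\bar q\ge c^2/10)\ge c^2/10$. On this event $\sum_iq_i(t)\ge16/c$. The round $t$ is free for some team of the batch with probability at most $K/w$. With Lemma 7,
$$P^*(\text{the outcome is clean and }t\text{ is hot})\ge c^2/10-K/w-o(1)\ge c^2/20 .$$
By (8), the same event has $P$-probability at least $\epsilon^{1/10}c^2/20\ge2/w$. This proves (7) and Theorem 2(a). ∎

#### Proof of Theorem 2(b)

Let $n$ be a large multiple of $d$, and let $L=\lceil2n/\sigma\rceil$. An epoch consists of $L$ fully jammed rounds followed by $2L$ further rounds. During the first $L$ rounds the adversary either gathers all teams at one point or spreads them along a line with spacing 2.

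Let $x(t)$ be the expected number of transmitters in round $t$ if all nodes were jammed throughout the epoch. In that execution the nodes are independent, and their positions are irrelevant. Among the last $2L$ rounds, either $L$ satisfy $x(t)\ge\sqrt n$, or $L$ satisfy $x(t)<\sqrt n$.

In the first case, gather the teams and make exactly these $L$ rounds free for everybody. The execution agrees with the fully jammed one, and nothing is received, unless one of these rounds has at most one transmitter. By the Chernoff bound, this has probability at most $Le^{-\sqrt n/8}$, which is at most $c$ for large $n$.

In the second case, spread the teams. In epoch number $e$, make these $L$ rounds free only for member number $e\bmod d$ of each team. All other nodes behave as in the fully jammed execution. Each reception requires a separate transmission by one of them. So $\mathbb E\,s(I)\le L\sqrt n\le cLn/d=c\,f(I)$ for large $n$.

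Thus (5) holds in both cases. Each node has at least $L$ free rounds in every block of $d$ epochs. Since $2\epsilon\cdot3dL\le L$, (F1) applies. ∎

#### Proof of Theorem 2(c)

Take $K$ teams and epochs of $\Lambda=\lfloor1/(2\epsilon)\rfloor$ rounds. The last round of an epoch is free for all nodes, and all other rounds are jammed, so (F1) applies. As $\sigma\Lambda\ge2K$, one epoch suffices to gather the teams or to spread them along a line with spacing 2.

The teams transmit independently in the last round, with probabilities that do not depend on this choice. If these probabilities sum to at least $16/c$, gather the teams, and (F2) gives (5). Otherwise spread them, which gives $\mathbb E\,s(I)\le16d/c\le cKd=c\,f(I)$. ∎

#### Proof of the converse in Theorem 3

Place $n=2g^2$ nodes in pairs at $(3x,3y)$ and $(3x+1,3y)$, for $1\le x,y\le g$. Let the noise be $(1-2\xi)\vartheta$ at all nodes in all rounds, so that every round is free.

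The signal of any node other than a listener's partner is at most $\beta\vartheta/4$, which is too weak to be received. The partner can be received only if all other signals sum to at most $2\xi\vartheta$. In that case no other transmitter is within distance $r=(2\xi)^{-1/\alpha}$ of the listener. Nodes that receive in the same round are therefore more than $r-1$ apart. A packing argument bounds their number by $O(1+n/r^2)$, a bound that is trivial for $r<2$. For $n\ge r^2$ this is $O(\xi^{2/\alpha}n)$. ∎

## 4 Conclusion

In dense unit disk networks, the speed at which medium access can withstand an adaptive jammer is $\Theta(\epsilon/\log(1/\epsilon))$, and a single multiplicative rule with a leak attains it. The same rule achieves the optimal competitive ratio against uniform jammers in SINR networks without isolated nodes.

Several questions remain. For 1-uniform jammers we have only placed the speed limit between $\Omega(\epsilon/\log(1/\epsilon))$ and $O(\epsilon)$. We have not shown that the speed in Theorem 3 is optimal. Theorem 4 guarantees that a node with enough open rounds often receives or is heard, but it does not give every sender a fair share. Finally, our constants are far from practical, and we have not tried to optimize them.
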